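# A SHORT PROOF OF THE CONSISTENCY OF AIC AND BIC IN HIGH-DIMENSIONAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Choi and Fujikoshi [*Ann. Statist.* **46** (2018) 1050–1076] studied AIC and BIC as estimators of a fixed number of spikes in a covariance matrix, when $p/n\to c>0$ and the data are generated from i.i.d. variables with finite fourth moment. We give a short proof of their consistency theorems which does not invoke the phase transition theorem for spiked eigenvalues. With $o(p)$ candidate models, AIC is strongly consistent if the smallest spike is asymptotically strictly above an explicit threshold, and inconsistent if it is asymptotically strictly below. The only random matrix inputs are the Marčenko–Pastur law and the limit of the largest eigenvalue, both for identity covariance. Adding the limit of the smallest eigenvalue gives the results for BIC when $c\ne1$. We also show, for $c\neq 1$, that AIC can be either consistent or inconsistent exactly at the threshold, which corrects the original statement in that case.

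*Key words and phrases.* AIC, BIC, bounded differences inequality, consistency, principal component analysis, resolvent, spiked model.

## 1. Introduction

A basic question in principal component analysis is how many components to retain. Let $\mathbf y_1,\dots,\mathbf y_n$ be a sample from a $p$-variate population whose covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. In the spiked model of Johnstone (2001), the answer is the integer $k$ for which

$$\lambda_k>\lambda_{k+1}=\dots=\lambda_p .$$

We estimate $k$ from the eigenvalues $\ell_1\ge\dots\ge\ell_p$ of

$$S_n=\frac1{n-1}\sum_{j=1}^n(\mathbf y_j-\bar{\mathbf y})(\mathbf y_j-\bar{\mathbf y})^\top ,$$

as $p/n\to c>0$. Put $(N,M)=(p,n)$ if $c\le1$, and $(N,M)=(n-1,p)$ if $c>1$. For $0\le j<N$ define

$$\bar\ell_j=\frac1{N-j}\sum_{i=j+1}^N\ell_i,\qquad 
C_j=\sum_{i=1}^j\log\ell_i+(N-j)\log\bar\ell_j+\frac\kappa M\sum_{i=1}^j(N-i+1).\tag{1.1}$$

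Given the number $q$ of candidate models, let $\hat k_{\rm A}$ minimize $C_j$ over $0\le j<q$ with $\kappa=2$, and let $\hat k_{\rm B}$ do so with $\kappa=\log M$. For $c<1$ these are the estimators based on the criteria of Akaike (1973) and Schwarz (1978). For $c>1$ they are the quasi-AIC and quasi-BIC estimators of Bai, Choi and Fujikoshi (2018), a paper we call BCF. Indeed, $C_j$ differs from their $\mathrm A_j,\mathrm B_j,\tilde{\mathrm A}_j,\tilde{\mathrm B}_j$ by terms free of $j$. An estimator $\hat k$ is *consistent* if $P(\hat k=k)\to1$, and *strongly consistent* if, almost surely, $\hat k=k$ for all large $n$.

The main theorem of BCF, their Theorem 3.1, concerns $c<1$, fixed $k$ and $q=o(p)$. It states that AIC is strongly consistent if the spikes diverge, and that for bounded spikes its consistency is decided by a gap condition on $\lambda_k$. Their Theorems 3.2–3.4 treat BIC and the case $c>1$. For bounded spikes, the proofs use the almost sure phase transition theorem of Baik and Silverstein (2006) and Bai and Yao (2012), which rests on the exact separation theory of Bai and Silverstein (1998, 1999). Divergent spikes require a separate argument, and BIC is handled through a monotonicity property of Marčenko–Pastur (MP) quantiles.

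Several authors have returned to the problem. Chakraborty, Mukherjee and Chakrabarti (2020) modified the penalty to reduce the gap, starting from the same phase transition theorem. Hu et al. (2020) derived limits in probability for a growing number of bounded or unbounded spikes, and deduced consistency in probability. Drton, McCormack and Windisch (2026) studied BIC and the singular BIC for $c<1$.

Our purpose is to prove the theorems of BCF directly from classical facts about the case $\Sigma=I$. The proof has three steps.

1. AIC can be analyzed by comparing the single eigenvalue $\ell_k$ with a fixed level $z$. The event $\ell_k>z$ is an inequality for a $k\times k$ block $Q$ of a resolvent, and $Q$ does not involve the sizes of the spikes. Bounded and divergent spikes are therefore treated together.
2. One exchangeability identity, applied directly to the centered sample covariance matrix, gives the limit of $Q$ in probability.
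3. Strong consistency requires only a *lower* bound on $Q$ to hold almost surely. Since $Q$ is given by a maximization involving nonnegative terms, we may cap those terms and apply the bounded differences inequality.

Beyond the quoted classical facts, we need no complex analysis, truncation of the entries, eigenvalue separation or MP quantiles. The eigenvectors of $\Sigma$ are arbitrary.

The individual tools have precedents. The increments of the criterion are used as in BCF. Reducing outliers to a small resolvent block is standard; see Paul (2007), Benaych-Georges and Nadakuditi (2011) and Bloemendal et al. (2016). Limits such as that of $Q$ are known from Bai, Miao and Pan (2007) and Bloemendal et al. (2014), although we prove what we use. Step 2 adapts the leave-one-out method of Silverstein and Bai (1995), in the exchangeable form used by Yaskov (2016). Multiplying a self-consistent equation by its own error is also a familiar device; see He, Knowles and Rosenthal (2018). Lower bounds obtained by capping quadratic forms appear in work on smallest singular values, such as Koltchinskii and Mendelson (2015). Our contribution is the short route that these tools give when combined.

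Section 2 lists the assumptions, the quoted results and three lemmas. Section 3 proves the consistency theorems and examines the threshold case. Section 4 contains concluding remarks, and the lemmas are proved in the Appendix.

## 2. Notation and preliminary lemmas

We work in the setting of BCF. Let $\{x_{ij}:i,j\ge1\}$ be i.i.d. real random variables with mean 0, variance 1 and $\mu_4=Ex_{11}^4<\infty$. Put $\mathbf x_j=(x_{1j},\dots,x_{pj})^\top$ and $\mathbf y_j=\boldsymbol\mu+\Sigma^{1/2}\mathbf x_j$. The estimators are scale invariant, so we normalize $\lambda_p=1$ and assume:

**(C1)** $p/n\to c\in(0,\infty)$.

**(C2)** $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}=\dots=\lambda_p=1$, with $k\ge1$ fixed.

Thus $\Sigma=I+U(\Lambda-I)U^\top$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and the $p\times k$ matrix $U$ has orthonormal columns. Both $U$ and $\Lambda$ are nonrandom and may depend on $n$ in any way. Write

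$$b=(1+\sqrt c)^2,\qquad s=\max(1,c),\qquad \rho=\min(c,1/c),\qquad \psi(\lambda)=\lambda+\frac{c\lambda}{\lambda-1}.$$

Then $p/N\to s$, $N/M\to\rho$ and $b/s=(1+\sqrt\rho)^2$. The function $\psi$ increases from $b$ to $\infty$ on $[1+\sqrt c,\infty)$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\succ,\preceq$ for the order on symmetric matrices.

We quote four results. The first three concern $W_0=n^{-1}\sum_j\mathbf x_j\mathbf x_j^\top$ under (C1), and the third is needed only for BIC.

**(F1)** [Marčenko and Pastur (1967); Bai and Silverstein (2010), Chapter 3.] Almost surely, the empirical spectral distribution of $W_0$ converges weakly to the MP law $F_c$. This law has mean 1, is supported in $[0,b]$, and satisfies

$$\int\frac{dF_c(x)}{z-x}=\frac{z+c-1-\sqrt{(z-1-c)^2-4c}}{2cz},\qquad z>b.$$

**(F2)** [Yin, Bai and Krishnaiah (1988).] $\|W_0\|\to b$ a.s.

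**(F3)** If $c<1$, the smallest eigenvalue of $W_0-\bar{\mathbf x}\bar{\mathbf x}^\top$ tends to $(1-\sqrt c)^2$ a.s. [Xiao and Zhou (2010)]. If $c>1$, the $n$th largest eigenvalue of $W_0$ tends to $(1-\sqrt c)^2$ a.s. [Bai and Yin (1993)].

**(F4)** [McDiarmid (1989).] Let $Z$ be a function of $n$ independent random vectors which changes by at most $d$ when any one of them is replaced. Then $P(|Z-EZ|\ge\varepsilon)\le2\exp\{-2\varepsilon^2/(nd^2)\}$ for all $\varepsilon>0$.

Let $W=\frac n{n-1}(W_0-\bar{\mathbf x}\bar{\mathbf x}^\top)$, so that $S_n=\Sigma^{1/2}W\Sigma^{1/2}$. Denote the eigenvalues of $W$ by $w_1\ge\dots\ge w_p$. By interlacing, (F1) holds for $W$ as well, and almost surely

$$\limsup w_1\le b,\qquad p^{-1}\operatorname{tr}W\to1.\tag{2.1}$$

Likewise, (F3) gives $\liminf w_N>0$ a.s. when $c\neq1$.

The first lemma controls the sample eigenvalues after the $k$th.

**Lemma 2.1.** *Assume (C1) and (C2). Then $w_N\le\ell_N$ and $\ell_{k+1}\le w_1$. If $k<q=o(p)$, then $\max_{k\le j<q}|\bar\ell_j-s|\to0$ a.s. In particular, $\bar\ell_k\to s$ a.s.*

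Next, fix $\theta>\sqrt c$ and put

$$z=\psi(1+\theta)=1+c+\theta+\frac c\theta,\qquad g=\frac1{\theta+c}.$$

Then $z>b$. The square root in (F1) equals $\theta-c/\theta$, and hence

$$\int\frac{dF_c(x)}{z-x}=g,\qquad zg=1+\frac1\theta,\qquad z-\frac1{1-cg}=\frac1g.\tag{2.2}$$

Choose $b_1\in(b,z)$ and let $\Omega_n=\{\|W\|\le b_1\}$. By (2.1), almost surely $\Omega_n$ occurs for all large $n$. Define

$$G=(zI-W)^{-1}\ \text{ on }\Omega_n,\qquad G=0\ \text{ otherwise},\qquad Q=U^\top GU .$$

Note that $\|G\|\le K:=1/(z-b_1)$. The probabilistic work lies in the following lemma.

**Lemma 2.2.** *Assume (C1) and (C2). Then:*

(i) *$Q\to gI_k$ in probability.*

(ii) *$\liminf\lambda_{\min}(Q)\ge g$ a.s.*

Linear algebra turns this into information about $\ell_k$.

**Lemma 2.3.** *Assume (C1) and (C2), and fix $\lambda>1+\sqrt c$.*

(i) *If $\liminf\lambda_k>\lambda$, then almost surely $\ell_k>\psi(\lambda)$ for all large $n$.*

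(ii) *If $\limsup\lambda_k<\lambda$, then $P(\ell_k>\psi(\lambda))\to0$.*

(iii) *Almost surely, $0<\liminf\ell_k/\lambda_k\le\limsup\ell_k/\lambda_k\le b$.*

## 3. Main results

For $1\le i<N$, let $r_i=\ell_i/\bar\ell_i\ge1$ and $\nu_i=N-i+1$. Since $\bar\ell_{i-1}=\bar\ell_i\{1+(r_i-1)/\nu_i\}$, definition (1.1) gives

$$C_{i-1}-C_i=h_{\nu_i}(r_i)-\frac{\kappa\nu_i}M,\qquad\text{where}\quad h_\nu(r)=\nu\log\Big(1+\frac{r-1}\nu\Big)-\log r.\tag{3.1}$$

Put $h(r)=r-1-\log r$. For $\nu\ge2$, both $h_\nu$ and $h$ increase on $[1,\infty)$. The inequalities $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$ yield

$$h(r)-\frac{(r-1)^2}{2\nu}\le h_\nu(r)\le h(r),\qquad r\ge1.\tag{3.2}$$

For $i\le k$ we have $\bar\ell_i\le\bar\ell_k+k\ell_i/(N-k)$ and $\ell_i\ge\ell_k$, so

$$\frac1{r_i}\le\frac1{r_k}+\frac k{N-k},\qquad 1\le i\le k.\tag{3.3}$$

This inequality is the only information we need about $\ell_1,\dots,\ell_{k-1}$.

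### 3.1. AIC

Since $\log(1+t)>t-t^2/2$ for $t>0$,

$$h(b/s)=\rho+2\sqrt\rho-2\log(1+\sqrt\rho)<2\rho.\tag{3.4}$$

Hence there is a unique $\lambda_*=\lambda_*(c)>1+\sqrt c$ such that

$$h\big(\psi(\lambda_*)/s\big)=2\rho.$$

BCF state their gap conditions, (C3) for $c<1$ and (C5) for $c>1$, for distant spikes, that is, for $\lambda_k>1+\sqrt c$. Both conditions say precisely that $\lambda_k>\lambda_*$.

**Theorem 3.1.** *Assume (C1), (C2) and $k<q=o(p)$.*

(i) *If $\liminf\lambda_k>\lambda_*$, then $\hat k_{\rm A}$ is strongly consistent. In particular, this holds if $\lambda_k\to\infty$.*

(ii) *If $\limsup\lambda_k<\lambda_*$, then $P(\hat k_{\rm A}<k)\to1$, so $\hat k_{\rm A}$ is not consistent.*

**Proof.** The penalty $2\nu_i/M$ in (3.1) tends to $2\rho$ uniformly in $i<q$. By Lemma 2.1 and (2.1), almost surely $r_i\le b/s+o(1)$ uniformly in $k<i<q$. It follows from (3.1), (3.2) and (3.4) that, almost surely for large $n$,

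$$C_k<C_{k+1}<\dots<C_{q-1}.\tag{3.5}$$

For (i), choose $\lambda$ with $\lambda_*<\lambda<\liminf\lambda_k$. Lemmas 2.1 and 2.3(i) give $\liminf r_k\ge\psi(\lambda)/s$ a.s. By (3.3), the same bound holds for every $r_i$ with $i\le k$. The monotonicity of $h_\nu$ and (3.2) then give

$$\liminf h_{\nu_i}(r_i)\ge h\big(\psi(\lambda)/s\big)>2\rho\quad\text{a.s.},\qquad 1\le i\le k.$$

Thus $C_0>C_1>\dots>C_k$ for large $n$. Together with (3.5), this proves (i).

For (ii), choose $\lambda\in(1+\sqrt c,\lambda_*)$ with $\lambda>\limsup\lambda_k$. By Lemma 2.3(ii), with probability tending to one,

$$h_{\nu_k}(r_k)\le h\big(\psi(\lambda)/\bar\ell_k\big).$$

The right side tends a.s. to $h(\psi(\lambda)/s)<2\rho$. Hence $P(C_{k-1}<C_k)\to1$, and (3.5) completes the proof. $\square$

### 3.2. BIC

Here all $N$ models may be candidates.

**Theorem 3.2.** *Assume (C1) with $c\ne1$, (C2) and $k<q\le N$.*

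(i) *If $\lambda_k/\log n\to0$, then almost surely $\hat k_{\rm B}<k$ for all large $n$, so $\hat k_{\rm B}$ is not consistent.*

(ii) *If $\lambda_k/\log n\to\infty$, then $\hat k_{\rm B}$ is strongly consistent.*

**Proof.** All statements below hold almost surely for large $n$. To exclude overestimation we bound the ratios $r_i$ by the extreme eigenvalues, as Drton, McCormack and Windisch (2026) also do. For $k<i<N$, Lemma 2.1 gives

$$h_{\nu_i}(r_i)\le r_i\le w_1/w_N=O(1).$$

The average of $\nu_{k+1},\dots,\nu_j$ is at least $(N-k)/2$. Summing (3.1), we obtain

$$C_j-C_k\ge(j-k)\Big\{\frac{N-k}{2M}\log M-\frac{w_1}{w_N}\Big\}>0\qquad\text{for all }k<j<N.$$

For $i\le k$, the penalty in (3.1) is asymptotic to $\rho\log n$, where $\rho<1$. By Lemmas 2.1 and 2.3(iii), $r_k$ has the same order as $\lambda_k$.

In case (i), $h_{\nu_k}(r_k)\le r_k=o(\log n)$, so $C_{k-1}<C_k$.

In case (ii), (3.3) gives $r_i\ge2\log n$ for all $i\le k$. By (3.2), $h_{\nu_i}(r_i)\ge h_{\nu_i}(2\log n)\sim2\log n$. Therefore $C_0>\dots>C_k$. $\square$

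### 3.3. Discussion and further remarks

Theorem 3.1 above gives Theorems 3.1 and 3.3 of BCF, and Theorem 3.2 gives their Theorems 3.2 and 3.4, with one exception. Read literally, their statements also assert that AIC is inconsistent when $\lambda_k=\lambda_*$ exactly. The proof of their Theorem 3.1 treats strict inequality. The remark on equality in their Section 3.3 uses a central limit theorem centered at $\psi(\lambda_k)$, which requires a rate of convergence in (C1). Without such a rate, the assertion is false.

**Proposition 3.3.** *Let $c\ne1$, $k=1$, $q=2$ and $\Sigma=\operatorname{diag}(\lambda_*(c),1,\dots,1)$. There is a sequence $p=p(n)$ with $p/n\to c$ for which $\hat k_{\rm A}$ is strongly consistent. There is another such sequence for which $P(\hat k_{\rm A}=0)\to1$.*

**Proof.** Put $\theta=\lambda_*(c)-1>\sqrt c$. For $t$ near $c$, let $\gamma(t)$ be the value of $h(\psi(1+\theta)/s)-2\rho$ when $c$ is replaced by $t$ in $\psi$, $s$ and $\rho$, with $\theta$ held fixed. Then $\gamma(c)=0$, and $\gamma(t)$ has the sign of $1+\theta-\lambda_*(t)$. Differentiation gives

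$$\gamma'(c)=\frac{c-\theta^2-c\theta}{\theta(\theta+c)}\quad(c<1),\qquad \gamma'(c)=\frac{c+\theta-\theta^2}{c^2(\theta+c)}\quad(c>1).$$

The first expression is negative. The second vanishes only if $c=\theta(\theta-1)$. That would give $\gamma(c)=2/\theta-\log\{(\theta+1)/(\theta-1)\}<0$, a contradiction. Hence $\gamma$ changes sign at $c$.

Take $c_m\to c$, on the same side of 1 as $c$, with $\gamma(c_m)>0$. By Theorem 3.1(i), there are $n_1<n_2<\cdots$ such that, for the dimensions $p=\lfloor c_mn\rfloor$,

$$P(\hat k_{\rm A}\ne1\text{ for some }n\ge n_m)\le2^{-m}.$$

Define $p(n)=\lfloor c_mn\rfloor$ for $n_m\le n<n_{m+1}$. Then $p(n)/n\to c$, and the Borel–Cantelli lemma gives strong consistency.

For the second sequence, take $\gamma(c_m)<0$ instead. By Theorem 3.1(ii), we can choose $n_m$ so that $P(\hat k_{\rm A}\ne0)\le2^{-m}$ for each $n\ge n_m$ when $p=\lfloor c_mn\rfloor$. Define $p(n)$ as before. $\square$

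If there are no spikes, that is, $k=0$, then Lemma 2.1 and the arguments excluding overestimation apply unchanged. They give strong consistency of AIC for $q=o(p)$, and of BIC for $c\neq1$.

## 4. Concluding remarks

The consistency theorems need less than the almost sure limits of all the spiked sample eigenvalues. They need a lower bound on $\ell_k$ that holds almost surely and an upper bound that holds in probability. This asymmetry is what keeps the proof short under a fourth moment condition. We have kept $k$ fixed and, for AIC, $q=o(p)$. The conjectures of BCF on removing these restrictions are not addressed here.

## APPENDIX

### A.1. Proof of Lemma 2.1

The matrix $S_n$ has the same eigenvalues as

$$W^{1/2}\Sigma W^{1/2}=W+W^{1/2}U(\Lambda-I)U^\top W^{1/2}.$$

The last term is nonnegative definite and has rank at most $k$. Weyl's inequalities give $\ell_i\ge w_i$ for all $i$, and $\ell_i\le w_{i-k}$ for $i>k$. Also $\ell_i=w_i=0$ for $N<i\le p$. Therefore

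$$\operatorname{tr}W-qw_1\le(N-j)\bar\ell_j\le\operatorname{tr}W,\qquad k\le j<q.$$

Now use (2.1), $q=o(p)$ and $p/N\to s$. $\square$

### A.2. Proof of (i) of Lemma 2.2

*Step 1: removing one observation.* Let $\bar{\mathbf x}_{(j)}$ be the mean of the $n-1$ vectors other than $\mathbf x_j$, and put

$$\xi_j=\mathbf x_j-\bar{\mathbf x}_{(j)}=\frac n{n-1}(\mathbf x_j-\bar{\mathbf x}).$$

We have the two identities

$$W=\frac1n\sum_{j=1}^n\mathbf x_j\xi_j^\top,\qquad W=W_1+\frac1n\xi_1\xi_1^\top,\tag{A.1}$$

where $W_1=\frac1{n-1}\sum_{j\ge2}(\mathbf x_j-\bar{\mathbf x}_{(1)})(\mathbf x_j-\bar{\mathbf x}_{(1)})^\top$. The first holds because $\sum_j\xi_j=0$. The second is the usual updating formula for a sum of squares about the mean.

Let $G_1=(zI-W_1)^{-1}$ if $\|W_1\|\le b_1$, and $G_1=0$ otherwise. Then $\|G_1\|\le K$, and $(G_1,\bar{\mathbf x}_{(1)})$ is independent of $\mathbf x_1$. Put

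$$Q_1=U^\top G_1U,\qquad v=U^\top G_1\xi_1,\qquad \beta_n=\big(1+n^{-1}\xi_1^\top G\xi_1\big)1_{\Omega_n}.$$

On $\Omega_n$, (A.1) gives $\|W_1\|\le b_1$ and $|\xi_1|^2/n\le b_1$, and so $G-G_1=n^{-1}G_1\xi_1\xi_1^\top G$. Multiplying on the right by $\xi_1$, we obtain

$$G\xi_1=\beta_nG_1\xi_1,\qquad 0\le\beta_n\le1+Kb_1.\tag{A.2}$$

These relations also hold trivially outside $\Omega_n$. Consequently, on $\Omega_n$,

$$\beta_n=1+\beta_n\,n^{-1}\xi_1^\top G_1\xi_1,\qquad Q-Q_1=n^{-1}\beta_nvv^\top.\tag{A.3}$$

For a nonrandom vector $a$ and a nonrandom symmetric matrix $A$, direct expansion gives

$$E(a^\top\mathbf x_1)^4\le3\mu_4|a|^4,\qquad \operatorname{Var}(\mathbf x_1^\top A\mathbf x_1)\le2\mu_4\operatorname{tr}A^2.$$

The first bound also applies to each coordinate of $\bar{\mathbf x}_{(1)}$, and gives $E|\bar{\mathbf x}_{(1)}|^4\le3\mu_4p^2/(n-1)^2=O(1)$. Conditioning on $\mathbf x_2,\dots,\mathbf x_n$, we find

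$$E|U^\top\mathbf x_1|^4+E|v|^4=O(1),\qquad n^{-1}\big(\xi_1^\top G_1\xi_1-\operatorname{tr}G_1\big)\xrightarrow{P}0.\tag{A.4}$$

In the second assertion, replacing $\xi_1$ by $\mathbf x_1$ costs at most $K(2|\mathbf x_1||\bar{\mathbf x}_{(1)}|+|\bar{\mathbf x}_{(1)}|^2)/n=O_P(n^{-1/2})$.

By (F1) and (2.2), $n^{-1}\operatorname{tr}G\to cg$ a.s. On $\Omega_n$ the matrix $G-G_1$ has rank at most one, so $|\operatorname{tr}G-\operatorname{tr}G_1|\le2K$. Hence (A.3) and (A.4) imply

$$\beta_n\xrightarrow{P}\beta:=\frac1{1-cg},\qquad Q-Q_1\xrightarrow{P}0.\tag{A.5}$$

*Step 2: exchangeability.* From $zG=1_{\Omega_n}I+WG$ and (A.1),

$$zQ-1_{\Omega_n}I=\frac1n\sum_{j=1}^nU^\top\mathbf x_j\,\xi_j^\top GU .$$

Let $D=Q-gI$ and $D_1=Q_1-gI$; both are bounded. Multiply the display on the left by $D$ and take expectations. Since $D$ and $G$ are symmetric functions of the sample, the $n$ terms have the same expectation. By (A.2),

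$$E\big[D(zQ-I)\big]=E\big[\beta_nD\,U^\top\mathbf x_1v^\top\big]+o(1).$$

By (A.5), the bounded matrix $\beta_nD-\beta D_1$ tends to zero in $L^2$. By (A.4), $U^\top\mathbf x_1v^\top$ is bounded in $L^2$. The Cauchy–Schwarz inequality therefore allows us to replace $\beta_nD$ by $\beta D_1$. Moreover,

$$E\big[U^\top\mathbf x_1v^\top\mid\mathbf x_2,\dots,\mathbf x_n\big]=U^\top E\big[\mathbf x_1(\mathbf x_1-\bar{\mathbf x}_{(1)})^\top\mid\mathbf x_2,\dots,\mathbf x_n\big]G_1U=Q_1.$$

It follows that

$$E\big[D(zQ-I)\big]=\beta E[D_1Q_1]+o(1)=\beta E[DQ]+o(1).$$

By (2.2), $z-\beta=1/g$, so that $(z-\beta)Q-I=D/g$. The last display thus says that $E[D^2]\to0$. As $D$ is symmetric, taking the trace proves (i). $\square$

### A.3. Proof of (ii) of Lemma 2.2

For $\mathbf w\in\mathbb R^p$, the formula for a sample variance in terms of pairs reads

$$\mathbf w^\top W\mathbf w=\frac1{n(n-1)}\sum_{i<j}\{\mathbf w^\top(\mathbf x_i-\mathbf x_j)\}^2 .$$

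We cap each term at $L=n^{1/4}$ and define, with $a$ ranging over the unit sphere of $\mathbb R^k$,

$$Z=\inf_{|a|=1}\ \sup_{\mathbf w\in\mathbb R^p}\Big[2\mathbf w^\top Ua-z|\mathbf w|^2+\frac1{n(n-1)}\sum_{i<j}\min\big(\{\mathbf w^\top(\mathbf x_i-\mathbf x_j)\}^2,L\big)\Big].$$

Then $0\le Z\le1/z+L/2$. Replacing one observation affects $n-1$ terms of the sum, and so changes $Z$ by at most $L/n$. By (F4),

$$P(|Z-EZ|\ge\varepsilon)\le2e^{-2\varepsilon^2\sqrt n}.$$

Hence $Z-EZ\to0$ a.s.

Without the cap, the bracket equals $2\mathbf w^\top Ua-\mathbf w^\top(zI-W)\mathbf w$. On $\Omega_n$ its maximum is $a^\top Qa$, attained at $\mathbf w=GUa$. The cap can only lower this maximum. On the other hand, we may evaluate the capped bracket at the same $\mathbf w$ and use $t-\min(t,L)\le t^2/L$ for $t\ge0$. This gives, on $\Omega_n$,

$$\lambda_{\min}(Q)-\delta_n\le Z\le\lambda_{\min}(Q),\qquad \delta_n=\frac1{Ln(n-1)}\sum_{i<j}\big|U^\top G(\mathbf x_i-\mathbf x_j)\big|^4.\tag{A.6}$$

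Now $\mathbf x_i-\mathbf x_j=\frac{n-1}n(\xi_i-\xi_j)$. By exchangeability, (A.2) and (A.4),

$$E\delta_n\le\frac8L\,E|U^\top G\xi_1|^4=\frac8L\,E\big[\beta_n^4|v|^4\big]\to0.$$

Part (i) and (A.6) therefore show that $Z\to g$ in probability. Since $Z-EZ\to0$ a.s., we get $EZ\to g$, and then $Z\to g$ a.s. The upper bound in (A.6) proves (ii). $\square$

### A.4. Proof of Lemma 2.3

Take $\theta=\lambda-1$, so that $z=\psi(\lambda)$. Put $\Delta=I-\Lambda^{-1}\succ0$, so that $\Sigma^{-1}=I-U\Delta U^\top$. On $\Omega_n$ we have $G\succ0$, and the following three matrices are congruent:

$$S_n-zI,\qquad W-z\Sigma^{-1}=zU\Delta U^\top-G^{-1},\qquad zG^{1/2}U\Delta U^\top G^{1/2}-I.$$

The nonzero eigenvalues of $G^{1/2}U\Delta U^\top G^{1/2}$ are the eigenvalues of the $k\times k$ matrix $\Delta^{1/2}Q\Delta^{1/2}$. By Sylvester's law of inertia, on $\Omega_n$,

$$\ell_k>z\iff zQ\succ\Delta^{-1}=\operatorname{diag}\Big(1+\frac1{\lambda_1-1},\dots,1+\frac1{\lambda_k-1}\Big).\tag{A.7}$$

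Recall from (2.2) that $zg=1+1/(\lambda-1)$.

In case (i), $\limsup\|\Delta^{-1}\|<zg$. By Lemma 2.2(ii), the matrix inequality in (A.7) holds almost surely for all large $n$.

In case (ii), the last diagonal entry of $\Delta^{-1}$ has lower limit greater than $zg$. By Lemma 2.2(i), that of $zQ$ tends to $zg$ in probability. So the matrix inequality fails with probability tending to one.

For (iii), apply the Courant–Fischer formula to the column space of $U$, and to the orthogonal complement of its first $k-1$ columns. This gives

$$\lambda_k\,\lambda_{\min}(U^\top WU)\le\ell_k\le\lambda_kw_1 .$$

The upper bound in (iii) follows from (2.1). For the lower bound, $W$ and $G$ commute, so on $\Omega_n$

$$zQ-I=U^\top WGU\preceq K\,U^\top WU.$$

Lemma 2.2(ii) now yields $\liminf\lambda_{\min}(U^\top WU)\ge(zg-1)/K>0$ a.s. $\square$

## REFERENCES

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In *2nd International Symposium on Information Theory* 267–281. Akadémiai Kiadó, Budapest.

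Bai, Z. D., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* **46** 1050–1076.

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* **26** 316–345.

Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **27** 1536–1555.

Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

Bai, Z. D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* **106** 167–177.

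Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* **21** 1275–1294.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* **97** 1382–1408.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227** 494–521.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* **19** no. 33.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* **164** 459–552.

Chakraborty, A., Mukherjee, S. S. and Chakrabarti, A. (2020). High dimensional PCA: A new model selection criterion. arXiv:2011.04470.

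Drton, M., McCormack, A. and Windisch, D. (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

He, Y., Knowles, A. and Rosenthal, R. (2018). Isotropic self-consistent equations for mean-field random matrices. *Probab. Theory Related Fields* **171** 203–249.

Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29** 295–327.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015** 12991–13008.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR Sb.* **1** 457–483.

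McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* 148–188. Cambridge Univ. Press, Cambridge.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* **17** 1617–1642.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461–464.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.

Xiao, H. and Zhou, W. (2010). Almost sure limit of the smallest eigenvalue of some sample correlation matrices. *J. Theoret. Probab.* **23** 1–20.

Yaskov, P. (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math. Acad. Sci. Paris* **354** 319–322.

Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* **78** 509–521.
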